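\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Phase Transition in the Order Determination of\\ Lipschitz Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order of a Markov decision process specifies how much history a reinforcement learning method must retain. Existing nonparametric guarantees for estimating it either fix the order or assume that regressions on long histories can be learned. We ask how large an order can be determined from $N$ trajectories of length $T$. We consider stationary processes with bounded drift and a minorization condition, whose state-action recursion is Lipschitz in a Gaussian innovation and $L$-Lipschitz in the history for the maximum norm. The answer changes abruptly at $L=1$. If $L<1$, one estimator determines every order up to $\rho T$, for any fixed $\rho<1$, even from a single trajectory. It requires the signal of the last lag to be at least $(\log NT)^{-1+\kappa}$, for any fixed $\kappa>0$. The exponent $-1$ is optimal when the number of candidate orders is at least a power of $NT$. If $L>1$ and the signal is a small constant, orders can be determined up to one multiple of $\log NT$ and not beyond another. The proofs use a new entropy bound on Gaussian space. The estimator is not computationally efficient, and the case $L=1$ is left open.
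\end{abstract}

\section{Introduction}

Reinforcement learning methods usually describe their environment as a Markov decision process (MDP). When the next state depends on the last $k_0$ state-action pairs, these pairs can be stacked into one state, and the Bellman equation applies again. The order $k_0$ therefore has to be found before a policy is evaluated or improved.

This order need not be small. A treatment can act after a long delay, and frequent measurement turns a moderate delay into many lags. The transition law is then an unknown function of many variables. The usual count of parameters suggests that, with $n$ observations, a nonparametric method cannot go beyond about $\log n$ lags.

For finite alphabets, the order of a fixed chain can be estimated consistently without a prior bound \citep{csiszar,morvai}. Related work lets the candidate or estimated order grow at the rate $\log n$ \citep{vanhandel,talata}. For continuous states, there are lag selection criteria \citep{auestad} and tests of the Markov assumption \citep{chen,shi,zhou}. Long memories can be handled in linear systems \citep{yuksel}. General results for nonlinear systems rest on the size of a function class \citep{ziemann} or on lifting a chain of given order to a first-order chain \citep{kachaiev}. For Lipschitz functions, the uniform metric entropy is exponential in the number of lags. \citet{sharan} and \citet{park} bound the cost of truncating the history in hidden Markov models, which is a different question from locating the last relevant lag.

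The closest work is that of \citet{ye}. They estimate $k_0$ from $N$ trajectories of length $T$, using a signal statistic built from conditional characteristic functions. Their theorem allows the largest candidate order $K$ to be proportional to $T$, and it allows the signal to tend to zero. It also assumes that conditional characteristic functions given that many lags can be estimated with squared error $o_p(1/\log n)$, where $n=NT$. Two questions remain. Is there a natural nonparametric class in which orders proportional to $T$ can be determined? If so, how weak can the signal be?

We answer both questions for stationary processes with Gaussian innovations, bounded drift and a minorization condition. The deciding quantity is the Lipschitz constant $L$ of the state-action recursion with respect to the history, in the maximum norm.
\begin{itemize}
\item If $L<1$, all orders up to $\rho T$ are determined uniformly, provided the signal is at least $(\log n)^{-1+\kappa}$ (Theorem~\ref{thm:main}). Here $\rho<1$ and $\kappa>0$ are arbitrary constants. No sparsity, additivity or decay of the lag effects is assumed.
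\item If $L>1$, the signal is a small constant, and $T$ exceeds a large multiple of $\log n$, then the largest determinable order is $\Theta(\log n)$ (Theorem~\ref{thm:super}).
\item For every $L>0$, a signal of size $c/\log n$ is too weak when $K$ is at least a power of $n$ (Theorem~\ref{thm:weak}).
\end{itemize}
Thus, at a small fixed signal strength, the length of a single trajectory needed to determine orders up to $K$ is linear in $K$ below the threshold and exponential in $K$ above it. We know of no earlier result that determines orders beyond the logarithmic range over a full Lipschitz class.

The positive result has two steps. First, when $L<1$, each observation is a Lipschitz function of the past innovations. By a theorem of \citet{austin}, which follows \citet{friedgut}, such a function is close to a function of few variables. We prove a quantitative entropy bound that is strong enough to give the optimal signal exponent. Second, since innovations are not observed, we transfer this bound to the data by letting a fitted model make sparse corrections to its inputs. A martingale argument in reversed time shows that such corrections cannot replace a missing lag.

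Section~\ref{sec:model} defines the model and bounds its size. Section~\ref{sec:signal} constructs the estimator, and Section~\ref{sec:limits} gives the limits on all estimators. Section~\ref{sec:disc} lists open problems. All proofs are in Appendix~\ref{app}.

\section{The Markov Assumption with Long Memory}\label{sec:model}

\subsection{The Model}

Let $S_t\in\R^p$ be the state and $A_t\in\R$ the action. Put $d=p+1$, $X_t=(S_t,A_t)$ and $H_t^k=(X_{t-k+1},\dots,X_t)$. Rewards are functions of $(S_t,A_t,S_{t+1})$ and play no further role. We observe $N$ independent copies $(X_{j,t})_{t=1}^T$ of the process. Limits are taken as $n=NT\to\infty$, so either $N$ or $T$ may stay bounded. The symbol $\|\cdot\|$ denotes the largest absolute entry of a vector or array.

Fix $p$, $B\ge1$ and $\theta\in(0,1)$. We make three assumptions.
\begin{itemize}
\item[(A1)] $X_{t+1}=\Psi(H_t^{k_0},\eps_{t+1})$, where $\eps_{t+1}\sim\mathcal N(0,I_d)$ is independent of the past, and for all $h,h',e,e'$,
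\[
\|\Psi(h,e)-\Psi(h',e')\|\le L\|h-h'\|+B\|e-e'\|,\qquad \|\Psi(h,0)\|\le B.
\]
\item[(A2)] For some probability measure $\nu$, $\Pr\{\Psi(h,\eps_1)\in\cdot\}\ge\theta\nu(\cdot)$ for all $h$.
\item[(A3)] The process $(X_t)_{t\in\Z}$ is strictly stationary.
\end{itemize}
The unknown map $\Psi$ contains both the transition law and the policy, so $L$ is a closed-loop constant. Assumption (A2) implies that the stationary law exists, is unique and is geometrically ergodic. An example is
\[
S_{t+1}=f(H_t^{k_0})+\eps^S_{t+1},\qquad A_{t+1}=\pi(S_{t-k_0+1},\dots,S_{t+1})+\eps^A_{t+1},
\]
where $f$ and $\pi$ are bounded and $L$-Lipschitz with $L\le1$. Assumption (A1) also allows history-dependent noise, and noise that is a Lipschitz image of a Gaussian vector. It does not cover policies that choose among finitely many actions.

The condition $L<1$ holds if the Lipschitz constants of the separate lags sum to less than one, a familiar type of contraction condition \citep[compare][]{doukhan}. It is more general than that. For example, the drift may depend on a maximum or a median over all the lags.

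\subsection{The Signal of the Last Lag}

Let $\gamma_M$ be the standard Gaussian measure on $\R^M$. Regard the complex space $\mathcal H=L^2(\gamma_p)$ as a real Hilbert space with norm $|\cdot|$. Let $\phi(s)\in\mathcal H$ be the function $\mu\mapsto\exp(i\mu^\top s)$. Then $|\phi(s)|=1$ and $|\phi(s)-\phi(s')|\le\sqrt p\,\|s-s'\|$. The conditional characteristic function of the next state is
\[
m_\Psi(h)=\E\,\phi\{\Psi^S(h,\eps_1)\},
\]
where $\Psi^S$ is the state component of $\Psi$. It is $\sqrt p\,L$-Lipschitz. Write $m_t=m_\Psi(H_t^{k_0})$ and define the signal
\[
V=\E\big|m_t-\E[m_t\mid H_t^{k_0-1}]\big|^2 .
\]
Characteristic functions determine distributions. Hence $V>0$ exactly when the Markov assumption of order $k_0-1$ fails, and in that case $k_0$ is the true order.

\begin{remark}
The use of conditional characteristic functions follows \citet{chen}, \citet{shi} and \citet{ye}. For the discrepancy $\Gamma^{(k,q)}$ of \citet{ye}, Jensen's inequality gives $\int\sup_{q,\mu'}\Gamma^{(k_0-1,q)}(\mu,\mu')\,\gamma_p(d\mu)\le V$. A lower bound on their discrepancy, averaged over their random directions, is therefore a lower bound on $V$.
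\end{remark}

Let $\mathcal P(L,K,\delta)$ be the set of processes that satisfy (A1)--(A3) with $k_0\le K$ and $V\ge\delta$. The best guaranteed probability of finding the order is
\[
\mathsf S(L,K,\delta)=\sup_{\hat k}\ \inf_{P\in\mathcal P(L,K,\delta)}P(\hat k=k_0).
\]

\subsection{The Size of the Contractive Model}

Let $\mathcal F_M$ be the set of functions $F:\R^M\to\R$ with $|F(x)-F(x')|\le\|x-x'\|$ and $|\int F\,d\gamma_M|\le1$.

\begin{theorem}\label{thm:entropy}
For each integer $r\ge2$ there are $C,a_0>0$ with the following property. Let $M\ge1$, $0<a\le a_0$ and $W=\exp\{Ca^{-2}\log^6(1/a)\}$.
\begin{enumerate}
\item $\mathcal F_M$ can be partitioned into at most $(2M)^W$ sets of $L^r(\gamma_M)$-diameter at most $a$.
\item For each $F\in\mathcal F_M$ there is a set $I$ of at most $W$ coordinates with $\|F-\E[F\mid x_I]\|_{L^r(\gamma_M)}\le a$.
\end{enumerate}
\end{theorem}

\begin{remark}
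\citet{austin} proves a qualitative form of the second statement for compact product spaces and notes its Gaussian analogue. \citet{eskenazis} obtain entropy logarithmic in the dimension for bounded low-degree polynomials on the cube. For functions that are Lipschitz in the Euclidean norm, the entropy is instead polynomial in the dimension \citep{bizeul}. What matters here is the exponent $2$ in $W$, for every $r$. Counting all low-degree polynomials in the influential variables would give the exponent $4$.
\end{remark}

Fix $\kappa\in(0,1)$ and an integer $r\ge2$ with $(1-\kappa/3)(1+6/r)<1$. Define
\begin{equation}\label{eq:tuning}
a=(\log n)^{-(1-\kappa/3)/2},\qquad \tau=(\log n)^{-1+2\kappa/3}.
\end{equation}
When $L<1$, the recursion in (A1) has a unique stationary solution, and this solution is a function of the present and past innovations. We can therefore compare two maps by driving them with the same innovations.

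\begin{theorem}\label{thm:net}
Fix $L<1$ and $B$. For all large $n$ and all $k\le n$, the maps satisfying (A1) with $k$ lags have the following properties.
\begin{enumerate}
\item There is a set $\mathcal N_k(L,B)$ of at most $e^{\sqrt n}$ such maps with the property that, for every $\Psi$, some $\Psi'\in\mathcal N_k(L,B)$ has a stationary solution $X'$ with $\E\|X_t-X_t'\|^r\le a^{r+6}$.
\item For every $\Psi$ there are a set $I$ of at most $\sqrt n$ nonnegative integers and a $B/(1-L)$-Lipschitz map $\Phi$ such that $\tilde X_t=\Phi\{(\eps_{t-i})_{i\in I}\}$ satisfies $\E\|X_t-\tilde X_t\|^r\le a^{r+6}$.
\end{enumerate}
\end{theorem}

\section{Signal Statistic for Order Determination}\label{sec:signal}

Theorem~\ref{thm:net} does not yet provide a good predictor. The processes $X$ and $X'$ are close at most times, but a window of $k$ lags may contain times at which they are far apart. One such time can change the value of $m_{\Psi'}$ by a constant. We therefore allow a predictor to correct a small fraction of its inputs.

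Let $\mathcal N_k$ be the union of the sets $\mathcal N_k(1-1/l,l)$ over $2\le l\le l_n$. Here $l_n\le\log n$ tends to infinity so slowly that the first part of Theorem~\ref{thm:net} holds for each of these sets. Define the set of corrections
\[
\mathcal C=\big\{c\in\Z^{N\times T\times d}:\ \|c\|_1\le na^3\big\},
\]
where $\|c\|_1$ is the sum of the absolute entries. A map $\Psi'\in\mathcal N_{k'}$ and a correction $c\in\mathcal C$ define the prediction rule
\[
e_{j,t}=m_{\Psi'}\big(X_{j,t-k'+1}+ac_{j,t-k'+1},\ \dots,\ X_{j,t}+ac_{j,t}\big).
\]
Let $\mathcal E_k$ be the set of these rules with $k'\le k$. Put $Y_{j,t}=\phi(S_{j,t+1})$, $n_1=N(T-K)$ and
\[
\|e\|_n^2=\frac1{n_1}\sum_{j=1}^N\sum_{t=K}^{T-1}|e_{j,t}|^2.
\]
The signal statistic and the estimator are
\begin{equation}\label{eq:est}
\Pi^{(k)}=\min_{e\in\mathcal E_k}\|Y-e\|_n^2-\min_{e\in\mathcal E_K}\|Y-e\|_n^2,\qquad
\hat k=\min\{k\ge1:\Pi^{(k)}\le\tau\}.
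\end{equation}
The estimator does not use the values of $L$, $B$ or $\theta$.

\begin{theorem}\label{thm:main}
Fix $L<1$ and $\rho,\kappa\in(0,1)$, and suppose that $K\le\rho T$. With $\delta_n=(\log n)^{-1+\kappa}$,
\[
\inf_{P\in\mathcal P(L,K,\delta_n)}P(\hat k=k_0)\longrightarrow1 .
\]
\end{theorem}

\begin{remark}
The theorem includes $N=1$ and $k_0=0.99\,T$. In that case the data do not contain two disjoint histories of length $k_0$, so neither sample splitting nor a mixing argument is available. We use Gaussian concentration of the innovations instead, in the manner of the blowing-up lemma of \citet{ahlswede}.
\end{remark}

\section{Limits of Order Determination}\label{sec:limits}

We now show that the constant $1$ and the exponent $-1$ in Theorem~\ref{thm:main} are both optimal.

\begin{theorem}\label{thm:super}
Fix $L>1$.
\begin{enumerate}
\item For every $\delta>0$ and $\rho<1$ there is $c>0$ such that $\mathsf S(L,K,\delta)\to1$ whenever $K\le\min(\rho T,c\log n)$.
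\item There are $\delta_0,C>0$ such that $\mathsf S(L,K,\delta_0)\to0$ whenever $C\log n\le K<T$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:weak}
For every $L>0$ and $c_0>0$ there is $c>0$ such that $\mathsf S(L,K,c/\log n)\to0$ whenever $n^{c_0}\le K<T$.
\end{theorem}

The negative statements use two models. In both, the action and all state coordinates except the first are independent standard normal variables. Writing $S_t$ for the first coordinate, we take $S_{t+1}=f_t+\eps_{t+1}$ with one of the following drifts.

\medskip\noindent\textbf{Model 1:}
\begin{equation}\label{eq:m1}
f_t=\sum_u\min\{b,\lambda(G_u)_+\}\,\big\{z_u+\eta\cos(U_u+S_{t+1-k})\big\}.
\end{equation}
\textbf{Model 2:}
\begin{equation}\label{eq:m2}
f_t=\sum_u b\min\{1,(G_u)_+\}\cos(U_u+S_{t+1-k}).
\end{equation}
The index $u$ is an address, and its margin $G_u$ is a Lipschitz function of the recent history. At most one margin is positive at any time. Each address has an unknown phase $U_u$. If no address is visited twice, these phases hide the lag $k$ completely.

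In Model 2, used for Theorem~\ref{thm:weak}, the address records the positions of the largest actions in several blocks of lags. Its margin is of order $(\log n)^{-1/2}$. In Model 1, used for Theorem~\ref{thm:super}, the process follows a long cyclic code $(z_u)$, and the address is its position in that code. Any gain $\lambda>1$ restores the amplitude lost in decoding, so the margin stays bounded away from zero. This construction draws on associative memories for sequences \citep{sompolinsky} and on majority dynamics with long memory \citep{bramson}. Codes also appear in the prediction lower bounds of \citet{sharan}. The main work is to show that the stationary process follows the code for every $L>1$.

\section{Discussion}\label{sec:disc}

Under (A1)--(A3), contraction alone makes orders proportional to the trajectory length determinable. This supports the wide candidate range considered by \citet{ye}, without assuming that long regressions can be learned. Stationarity, geometric ergodicity and a Lipschitz bound do not suffice, since Model 1 has all three. The wide range also has a cost: signals that decay as a power of $n$ cannot be detected uniformly over it.

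We have not settled the case $L=1$, nor removed the factor $(\log n)^\kappa$ between Theorems~\ref{thm:main} and~\ref{thm:weak}. The estimator searches a very large family and its guarantee is asymptotic, so we report no numerical study. Finding an efficient estimator, and a suitable form of the theory for finite action sets, are natural next problems.

\appendix
\section{Technical Proof}\label{app}

The constants $c,C$ may change from line to line. They do not depend on $N$, $T$, $K$ or the particular process. Auxiliary symbols are local to each subsection.

\subsection{Proof of Theorem \ref{thm:entropy}}

Let $h_\alpha$ be the orthonormal Hermite polynomials, $\hat F(\alpha)$ the coefficients of $F$, and $F^{\le D}$ its part of degree at most $D$. We use the following standard facts \citep{nelson,maurey,ledoux}.
\begin{itemize}
\item[(G1)] If $F$ is $1$-Lipschitz for the Euclidean norm, then $\mathrm{Var}\,F\le1$ and $\|F-\E F\|_{L^q}\le C_q$ for all finite $q$.
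\item[(G2)] Hypercontractivity gives $\|F^{\le D}\|_{L^2}^2\le3^D\|F\|_{L^{4/3}}^2$.
\item[(G3)] For a closed set $\mathcal K$ and the Euclidean distance, $\gamma_M(\mathcal K)\,\gamma_M\{x:\mathrm{dist}(x,\mathcal K)>s\}\le e^{-s^2/4}$.
\end{itemize}
A function that is $1$-Lipschitz for $\|\cdot\|$ satisfies the hypothesis of (G1), and $\sum_i|\partial_iF|\le1$ almost everywhere.

\begin{lemma}\label{lem:sparse}
Let $G$ be $1$-Lipschitz for $\|\cdot\|$, let $\Lambda\ge2$, and put $\mathcal A=\{\alpha\ne0:\sum_i\sqrt{\alpha_i}\le\Lambda\}$. There is a set $\mathcal A_0\subset\mathcal A$ with $|\mathcal A_0|\le\exp(C\Lambda^2\log^2\Lambda)$ and $\sum_{\alpha\in\mathcal A\setminus\mathcal A_0}\hat G(\alpha)^2\le e^{-\Lambda}$.
\end{lemma}

\begin{proof}
We separate variables of different degrees by color coding \citep{alon}. Put $J=\lfloor\log_2\Lambda\rfloor+1$ and $\eta=e^{-\Lambda}/(5J^{\Lambda+1})$. Give each coordinate $i$ a color $g(i)\in\{0,\dots,J-1\}$. Call $\alpha\in\mathcal A$ \emph{compatible} if $4^{g(i)}\le\alpha_i<4^{g(i)+1}$ whenever $\alpha_i\ne0$.

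Each $\alpha\in\mathcal A$ has degree at most $\Lambda^2$. If it is compatible, its restriction to color $g$ has at most $s_g=2^{-g}\Lambda$ nonzero entries and degree at most $D_g=2^{g+1}\Lambda$. Note that $s_gD_g=2\Lambda^2$ for every $g$.

Fix a coloring and a color $g$. Write $y$ for the variables of color $g$ and $x$ for the others. Let $\mathcal B$ be the set of nonzero multi-indices in $y$ with at most $s_g$ nonzero entries and degree at most $D_g$. Define
\[
G_\beta(x)=\E_y[G(x,y)h_\beta(y)],\qquad w=\eta^29^{-D_g},\qquad I(x)=\{i:\E_y|\partial_{y_i}G(x,y)|>w\}.
\]
Then $|I(x)|\le1/w$. Let $E_\beta$ be the set of $x$ for which $I(x)$ contains the support of $\beta$. If $\beta_i\ge1$, then $\sqrt{\beta_i}\,G_\beta(x)$ is a Hermite coefficient of $\partial_{y_i}G(x,\cdot)$. By (G2) and $|\partial_{y_i}G|\le1$,
\begin{equation}\label{eq:off}
\sum_{\beta\in\mathcal B}G_\beta(x)^2\,1_{E_\beta^c}(x)\le3^{D_g}\sum_{i\notin I(x)}\big(\E_y|\partial_{y_i}G|\big)^{3/2}\le3^{D_g}\sqrt w=\eta .
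\end{equation}
Each $x$ lies in at most $(1+D_g/w)^{s_g}$ of the sets $E_\beta$. Call $\beta$ \emph{frequent} if $\Pr(E_\beta)>\eta^29^{-\Lambda^2}$. The number of frequent indices is at most
\[
\eta^{-2}9^{\Lambda^2}(1+D_g/w)^{s_g}\le\exp(C\Lambda^2\log\Lambda).
\]
If $\beta$ is not frequent, (G2) and H\"older's inequality give
\[
\|(G_\beta1_{E_\beta})^{\le\Lambda^2}\|_{L^2}^2\le3^{\Lambda^2}\Pr(E_\beta)^{1/2}\|G_\beta\|_{L^2}^2\le\eta\|G_\beta\|_{L^2}^2 .
\]
Also $\sum_{\beta\ne0}\|G_\beta\|_{L^2}^2\le\mathrm{Var}\,G\le1$. Together with \eqref{eq:off}, this shows that the sum of $\|G_\beta^{\le\Lambda^2}\|_{L^2}^2$ over infrequent $\beta\in\mathcal B$ is at most $4\eta$.

Now consider all colors. At most $N_*=\exp(C\Lambda^2\log^2\Lambda)$ compatible indices have a zero or frequent restriction to every color. The remaining compatible indices carry squared coefficients summing to at most $4J\eta$. Put
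\[
\mathcal A_0=\{\alpha\in\mathcal A:\hat G(\alpha)^2>\eta/N_*\}.
\]
This set does not depend on the coloring and has at most $N_*/\eta$ elements. For every coloring, the compatible indices outside $\mathcal A_0$ carry at most $5J\eta$. Under a uniformly random coloring, each $\alpha\in\mathcal A$ is compatible with probability at least $J^{-\Lambda}$. Averaging over colorings gives the bound $5J^{\Lambda+1}\eta=e^{-\Lambda}$.
\end{proof}

\paragraph{Step 1: A smoothing operator.}
Let $s\in(0,1/2)$. Let $t_1,\dots,t_M$ be independent positive stable variables with $\E e^{-ut_i}=e^{-s\sqrt u}$, and put $\vartheta_i=\arccos e^{-t_i}$. Take independent standard Gaussian vectors $x,x'$, also independent of the $t_i$, and define
\[
y_i=x_i\cos\vartheta_i+x_i'\sin\vartheta_i,\qquad \mathsf TG(x)=\E[G(y)\mid x].
\]
The operator $\mathsf T$ preserves means and does not increase Lipschitz constants. By Mehler's formula,
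\[
\mathsf Th_\alpha=\exp\Big(-s\sum_i\sqrt{\alpha_i}\Big)h_\alpha .
\]
We have $(1-e^{-1})\Pr(t_i>u)\le\E(1-e^{-t_i/u})\le s/\sqrt u$ and $\vartheta_i\le(\pi/2)\min(1,\sqrt{2t_i})$. Hence $s_1:=\E\vartheta_i\le Cs\log(1/s)$.

Join $x$ to $y$ by the path $x_i\cos(v\vartheta_i)+x_i'\sin(v\vartheta_i)$, $0\le v\le1$. Given the angles, the position at time $v$ is standard Gaussian. The $i$th component of the velocity is $\vartheta_i$ times a standard normal variable independent of the position. For locally Lipschitz $G$, integration along the path gives
\begin{equation}\label{eq:path}
\E|G(x)-G(y)|\le s_1\,\E\sum_i|\partial_iG|.
\end{equation}

\paragraph{Step 2: Higher moments.}
For $F\in\mathcal F_M$ put $F_j=(\mathrm{Id}-\mathsf T)^jF$, which is $2^j$-Lipschitz. For real $u,v$ and $j\ge1$,
\[
|u-v|^j\le2^{j-1}\big|\,u|u|^{j-1}-v|v|^{j-1}\big|.
\]
Use Jensen's inequality and then \eqref{eq:path} with $G=F_{j-1}|F_{j-1}|^{j-1}$. This gives
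\[
\E|F_j|^j\le\E|F_{j-1}(x)-F_{j-1}(y)|^j\le j4^{j-1}s_1\,\E|F_{j-1}|^{j-1}.
\]
By induction, $\|F_r\|_{L^r}\le Cs_1$. Choose $s=ca/\log(1/a)$, with $c$ so small that $\|F_r\|_{L^r}\le a/4$. We have
\[
F=F_r+\mathsf TG,\qquad G=\sum_{j=0}^{r-1}F_j,
\]
where $G$ is $2^r$-Lipschitz and has the same mean as $F$.

\paragraph{Step 3: Counting.}
Put $\Lambda=2r\log(1/a)/s$, which is of order $a^{-1}\log^2(1/a)$. Apply Lemma~\ref{lem:sparse} to $2^{-r}G$. Let $P$ be the part of the Hermite expansion of $\mathsf TG$ indexed by $\mathcal A_0\cup\{0\}$. Then
\[
\|\mathsf TG-P\|_{L^2}\le2^r(e^{-s\Lambda}+e^{-\Lambda/2})\le Ca^{2r}.
\]
The polynomial $P$ has at most $N_1=\lceil\exp(C\Lambda^2\log^2\Lambda)\rceil$ terms. Each has degree at most $\Lambda^2$ and a coefficient bounded by $2^r$.

If $u$ is $2^{r+1}$-Lipschitz and $\|u\|_{L^2}\le Ca^{2r}$, then (G1) gives, for small $a$,
\begin{equation}\label{eq:interp}
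\|u\|_{L^r}^r\le\|u\|_{L^2}\|u\|_{L^{2r-2}}^{r-1}\le Ca^{2r}\le(a/2)^r .
\end{equation}
Round the coefficients of $P$ to multiples of $a^{2r}/N_1$, and group the functions $F$ by the resulting polynomial. The number of groups is at most
\[
\{(2M)^{\Lambda^2}CN_1a^{-2r}\}^{N_1}\le(2M)^W.
\]
If $F,F'$ are in one group, \eqref{eq:interp} applies to $\mathsf TG-\mathsf TG'$. Thus $\|F-F'\|_{L^r}\le a/4+a/4+a/2$, which is the first statement.

For the second, let $I$ be the set of variables in $P$, so that $|I|\le\Lambda N_1\le W$. Apply \eqref{eq:interp} to $\mathsf TG-\E[\mathsf TG\mid x_I]$, and use $\|F_r-\E[F_r\mid x_I]\|_{L^r}\le a/2$. \qed

\subsection{Proof of Theorem \ref{thm:net}}

Run the recursion from two initial histories with the same innovations. The distance between the histories shrinks by the factor $L$ every $k$ steps. Every output also satisfies $\|X_t\|\le B(1+\|\eps_t\|)$. Starting further and further in the past therefore gives the unique stationary solution.

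Let $F(\eps_{t-n^2+1},\dots,\eps_t)\in\R^d$ be the output of $n^2$ steps from the zero history. Since $k\le n$,
\[
(\E\|X_t-F\|^r)^{1/r}\le CnL^n .
\]
Induction over the steps shows that $F$ is $B/(1-L)$-Lipschitz, because $L\cdot B/(1-L)+B=B/(1-L)$. Put $C_1=B(1+d)/(1-L)$ and $M=dn^2$. Then each component of $F/C_1$ lies in $\mathcal F_M$.

Apply Theorem~\ref{thm:entropy} to each component, with accuracy $a^{1+6/r}/(2dC_1)$. By \eqref{eq:tuning} and the choice of $r$, we have $W=n^{o(1)}$. Group the maps $\Psi$ according to the cells that contain their $d$ components, and take one map from each nonempty group. There are at most $(2M)^{dW}\le e^{\sqrt n}$ groups. The truncation error $CnL^n$ is negligible, so the first statement follows.

For the second, let $I$ consist of the lags of the at most $dW$ coordinates selected by Theorem~\ref{thm:entropy}. Let $\Phi$ be the conditional expectation of $F$ given the innovations at these lags. Integrating out independent variables does not increase the Lipschitz constant. \qed

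\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:ls}
Let $(Z_i)_{i\le n_1}$ be an adapted sequence in the unit ball of $\mathcal H$, and let $\bar Z_i$ be its conditional mean given the past. Let $\mathcal E$ be a finite family of predictable sequences in that ball, and put $\Xi=4\log(n|\mathcal E|)/n_1$. With probability at least $1-2/n$, every $e\in\mathcal E$ satisfies
\[
\tfrac12\|e-\bar Z\|_n^2-\Xi\ \le\ \|Z-e\|_n^2-\|Z-\bar Z\|_n^2\ \le\ \tfrac32\|e-\bar Z\|_n^2+\Xi .
\]
\end{lemma}

\begin{proof}
The middle expression equals $\|e-\bar Z\|_n^2+2D/n_1$, where $D=\sum_i\langle Z_i-\bar Z_i,\bar Z_i-e_i\rangle$. Given the past, the $i$th summand is centered and lies in an interval of length $2|\bar Z_i-e_i|$. Hoeffding's lemma gives $\E\exp(\pm D/2-n_1\|e-\bar Z\|_n^2/8)\le1$. Now apply Markov's inequality and a union bound.
\end{proof}

In the next lemma, $\mathcal E_1\subset\dots\subset\mathcal E_K$ are arbitrary finite, nonrandom families of rules. We require only that for $e\in\mathcal E_k$, each $e_{j,t}$ is a function of $H_{j,t}^k$ with values in the unit ball. Put
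\[
\Delta_k=\min_{e\in\mathcal E_k}\|e-m\|_n^2,\qquad \Xi=4\log(n|\mathcal E_K|)/n_1,\qquad \bar m_t=\E[m_t\mid H_t^{k_0-1},X_{t+1}],
\]
with $\Delta_0=\infty$.

\begin{lemma}\label{lem:select}
Assume (A1)--(A3), with any $L$.
\begin{enumerate}
\item Suppose $\Xi\le\tau/4$. Outside an event of probability $2/n$, the inequalities $\Delta_{k_0}\le\tau/3$ and $\Delta_{k_0-1}>4\tau$ imply that the estimator \eqref{eq:est} equals $k_0$.
\item Suppose $k_0\ge2$. With probability at least $1-2/n$, $\Delta_{k_0-1}\ge\|m-\bar m\|_n^2-\Xi$. Moreover, $\E|m_t-\bar m_t|^2\ge\theta V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ls} to $Z=Y$, taking the trajectories in turn and each in time order. Then $\bar Z=m$. We obtain $\Pi^{(k_0)}\le\frac32\Delta_{k_0}+2\Xi\le\tau$. For $k<k_0$ we obtain $\Pi^{(k)}\ge\frac12\Delta_{k_0-1}-\frac32\Delta_{k_0}-2\Xi>\tau$. This proves the first statement.

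For the second, apply Lemma~\ref{lem:ls} to $Z=m$, reading each trajectory backward from $t=T-1$ to $t=K$. The information available before the term $(j,t)$ consists of the earlier trajectories and $X_{j,t-k_0+2},\dots,X_{j,T}$. Revealing $X_{j,t-k_0+1}$ determines $m_{j,t}$, so the sequence is adapted. Every rule in $\mathcal E_{k_0-1}$ is predictable. Given $H_{t+1}^{k_0}=(H_t^{k_0-1},X_{t+1})$, the later observations are independent of the earlier ones. Hence $\bar Z=\bar m$, and the inequality follows.

Finally, write $\bar m_t=\psi(H_t^{k_0-1},X_{t+1})$. By (A2) and the definition of $V$,
\[
\E|m_t-\bar m_t|^2\ge\theta\int\E\big|m_t-\psi(H_t^{k_0-1},x)\big|^2\,\nu(dx)\ge\theta V. \qedhere
\]
\end{proof}

We return to the families of Section~\ref{sec:signal}. For an array $x$, let $[x]$ be $x/a$ with each entry rounded toward zero. Then
\begin{equation}\label{eq:round}
\|x-a[x]\|\le a,\qquad \|[x]\|_1\le\sum_i|x_i/a|^q\quad\text{for every }q\ge1.
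\end{equation}

\paragraph{Step 1: The size of the families.}
Define $\mathcal C^+$, $\mathcal E_k^+$ and $\Delta_k^+$ by increasing the budget $na^3$ to $4na^3$. Giving an array $c$ the weight $a^{2\|c\|_1}$ shows that
\[
|\mathcal C^+|\le a^{-8na^3}\Big(\sum_{l\in\Z}a^{2|l|}\Big)^{nd}\le e^{Cna^2}.
\]
Hence $\log|\mathcal E_K^+|\le Cna^2$. Since $n_1\ge(1-\rho)n$, we have $\Xi\le Ca^2=o(\tau)$ for both the original and the enlarged families.

\paragraph{Step 2: The true order fits.}
Take $\Psi'\in\mathcal N_{k_0}$ from Theorem~\ref{thm:net} and put $c=[X'-X]$. By \eqref{eq:round} with $q=r$, $\E\|c\|_1\le dna^6$. Thus $c\in\mathcal C$ with probability at least $1-da^3$.

Let $m'_t$ be $m_{\Psi'}$ evaluated at the history of $X'$. The rule $e$ given by $(\Psi',c)$ satisfies $|e_t-m_t'|\le\sqrt p\,a$ for every $t$. Also
\[
m_t-m_t'=\E[\phi(S_{t+1})-\phi(S'_{t+1})\mid\eps_s,\ s\le t],
\]
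so $\E|m_t-m_t'|^2\le pa^2$. Markov's inequality gives
\[
\Pr(\Delta_{k_0}>\tau/3)\le da^3+Ca^2/\tau\to0 .
\]

\paragraph{Step 3: Smaller orders do not fit.}
Let $k_0\ge2$. Lemma~\ref{lem:select}, applied to the enlarged families, gives
\begin{equation}\label{eq:mean}
\E\Delta_{k_0-1}^+\ge\theta\delta_n-Ca^2 .
\end{equation}
Let $E=\{\Delta_{k_0-1}\le4\tau\}$. We show that $\Pr(E)\ge3a$ contradicts \eqref{eq:mean} when $n$ is large.

Take $\tilde X$ from Theorem~\ref{thm:net}, and put $\tilde m_t=\E[\phi(\tilde S_{t+1})\mid\eps_s,\ s\le t]$. Then $\E|m_t-\tilde m_t|^r\le Ca^{r+6}$. By Markov's inequality, the event
\[
E_1=\big\{\|[X-\tilde X]\|_1\le na^3,\ \ \|m-\tilde m\|_n\le a\big\}
\]
has probability at least $1-Ca^3$.

The arrays $\tilde X$ and $\tilde m$ are functions of a finite standard Gaussian vector $\omega$ of innovations. Each innovation enters at most $\sqrt n$ time points. For two values $\omega,\omega^\circ$, the Lipschitz bound on $\Phi$ therefore gives
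\begin{equation}\label{eq:l2}
\sum_{j,t}\|\tilde X_{j,t}-\tilde X^\circ_{j,t}\|^2+\sum_{j,t}|\tilde m_{j,t}-\tilde m^\circ_{j,t}|^2\le C\sqrt n\,\|\omega-\omega^\circ\|_2^2 .
\end{equation}

Suppose $\Pr(E)\ge3a$. By inner regularity on the product space of all innovations, $E\cap E_1$ contains a compact set of probability at least $a$. Its image under $\omega$ is compact and has Gaussian measure at least $a\ge1/n$. By (G3), the following holds with probability at least $1-Ca^3$: the actual outcome lies in $E_1$, and there is an outcome in $E\cap E_1$, marked by $\circ$, with $\|\omega-\omega^\circ\|_2^2\le8\log n$.

Let $(\Psi',c^\circ)$ attain $\Delta_{k_0-1}$ at the marked outcome, and define
\[
c=c^\circ+[X^\circ-\tilde X^\circ]+[\tilde X^\circ-\tilde X]-[X-\tilde X].
\]
By \eqref{eq:l2} and \eqref{eq:round} with $q=2$, the third term has $\ell^1$ norm at most $Ca^{-2}\sqrt n\log n\le na^3$. Hence $c\in\mathcal C^+$. Moreover,
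\[
\|(X+ac)-(X^\circ+ac^\circ)\|\le3a,\qquad \|m-m^\circ\|_n\le2a+\|\tilde m-\tilde m^\circ\|_n\le3a.
\]
At the actual outcome, the rule $e$ given by $(\Psi',c)$ thus satisfies
\[
\|e-m\|_n\le3\sqrt p\,a+2\sqrt\tau+3a\le3\sqrt\tau .
\]
Since $\Delta^+_{k_0-1}\le4$ always, $\E\Delta^+_{k_0-1}\le9\tau+Ca^3$. This contradicts \eqref{eq:mean}, because $\tau=o(\delta_n)$.

So $\Pr(E)<3a$ for all large $n$, uniformly over the class. Steps 1--3 and Lemma~\ref{lem:select} prove the theorem. \qed

\subsection{Proof of Theorem \ref{thm:super}}

\subsubsection*{The first statement}

Use \eqref{eq:est} with $\tau=\theta\delta/8$ and with the following histogram rules. Here $a>0$ is a small constant.

All the functions $m_\Psi(h)$ are characteristic functions of laws with uniformly bounded first moments. They therefore form a totally bounded subset of $\mathcal H$. Fix a finite $a$-net of this set in the unit ball, and add $0$ to it. A rule with $k$ lags is a function of $H_t^k$ that takes values in the net, is constant on each cube $a(z+[0,1)^{kd})$ with $z\in\Z^{kd}$, and vanishes unless $\|z\|_1\le kd/a^3$. Let $\mathcal E_k$ contain all rules with at most $k$ lags.

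The number of retained cubes is at most $e^{kd/a^3}(\sum_{l\in\Z}e^{-|l|})^{kd}$. If $K\le c\log n$ and $c$ is small, then for large $n$ we have $\log|\mathcal E_K|\le\sqrt n$ and $\theta^{-K}\le\sqrt n$. In particular $\Xi\to0$.

By Markov's inequality, $H_t^{k_0}$ falls outside the retained cubes with probability at most $Ca^2$. Since $m_\Psi$ is Lipschitz, some $e\in\mathcal E_{k_0}$ has $\E|e_t-m_t|^2\le Ca^2$. Fix $a$ so that this is at most $\tau/6$.

By (A2), the $k_0$-step kernel of the chain $H_t^{k_0}$ dominates $\theta^{k_0}\nu^{\otimes k_0}$. A bounded function of $(H_t^{k_0},X_{t+1})$ thus has autocovariance at lag $s\ge1$ at most $C(1-\theta^{k_0})^{\lfloor(s-1)/k_0\rfloor}$. Its sample mean has variance at most $CK\theta^{-K}/n_1\to0$. Apply this to $|e_t-m_t|^2$ and to $|m_t-\bar m_t|^2$. With the second part of Lemma~\ref{lem:select}, we get $\Delta_{k_0}\le\tau/6+o_p(1)$ and $\Delta_{k_0-1}\ge8\tau-o_p(1)$, uniformly over the class. The first part of that lemma finishes the proof.

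\subsubsection*{Preparation for the lower bounds}

Choose $b_0\in(0,1/2]$ such that $\Pr\{|\mathcal N(0,1)|>2b_0\}\ge\theta$. A model of Section~\ref{sec:limits} whose drift is $L$-Lipschitz and bounded by $2b_0$ then satisfies (A1) and (A2). We always take its stationary version.

Let $m[v]\in\mathcal H$ be the conditional characteristic function when the drift equals $v$. A Gaussian integral gives
\[
|m[v]-m[v']|^2=2\cdot3^{-p/2}\big(1-e^{-(v-v')^2/6}\big).
\]
For standard normal $\eps$ we also have $\inf_y\mathrm{Var}\cos(y+\eps)>0$. Hence, for all $y$ and all $|v|+|\alpha|\le1$,
\begin{equation}\label{eq:var}
\inf_{e\in\mathcal H}\E\big|m[v+\alpha\cos(y+\eps)]-e\big|^2\ge c\alpha^2 .
\end{equation}

Let $Z$ be a random element whose law does not depend on $U$ or $k$. Suppose that it determines a \emph{schedule} $(u_t,v_t,\alpha_t)$, $-n^2\le t<T$, where $u_t$ is an address and $|v_t|+|\alpha_t|\le1$. For $k\le n$ consider
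\begin{equation}\label{eq:ideal}
S_{t+1}=v_t+\alpha_t\cos(U_{u_t}+S_{t+1-k})+\eps_{t+1},\qquad -n^2\le t<T,
\end{equation}
where the innovations are independent of $Z$ and of the initial values. Let $Q_{U,k}$ be the law of $(Z,S_1,\dots,S_T)$ when the initial values are zero.

\begin{lemma}\label{lem:phase}
\begin{enumerate}
\item Given $Z$, changing the initial values changes the law of $(S_1,\dots,S_T)$ by at most $n(0.7)^n$ in total variation.
\item Suppose that, with probability $1-o(1)$, no address occurs twice within or across $N$ independent schedules. Average $Q_{U,k}^{\otimes N}$ over independent uniform phases $U_u\in[0,2\pi)$. The result is within $o(1)$ in total variation of a law that does not depend on $k$, uniformly in $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $Z$, the recursion consists of $k$ interleaved scalar chains. Each takes at least $n$ steps before time $1$. Two unit-variance normal laws with means in $[-1,1]$ can be coupled to agree with probability at least $0.3$. Coupling each chain proves the first statement.

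For the second, condition on schedules without repeated addresses. Generate the trajectories in turn, each in time order. At each step $U_{u_t}$ has not been used before, so $U_{u_t}+S_{t+1-k}$ is uniform modulo $2\pi$ and independent of all earlier states. The states are therefore independent, with laws that depend only on $(v_t,\alpha_t)$.
\end{proof}

We will use the following consequence. Suppose that, for each of $J$ orders, a mixture of data laws from $\mathcal P(L,K,\delta)$ with that order is within $o(1)$ of one common law, uniformly over the orders. The events $\{\hat k=k\}$ are disjoint, so
\begin{equation}\label{eq:guess}
\mathsf S(L,K,\delta)\le1/J+o(1).
\end{equation}

\subsubsection*{The second statement}

\paragraph{Step 1: Construction.}
Put $b=b_0$ and fix $\lambda\in(1,L)$. Choose $\eta\in(0,1/2)$ so that
\[
\lambda(1+\eta)^2+b\eta\le L,\qquad \lambda_1:=\lambda(1-\eta)>1.
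\]
Define
\[
b_1=b(1-\eta),\qquad g=\tfrac12(b_1-b/\lambda)>0,\qquad y_*=b_1-g,\qquad \psi(s)=\min(b_1,\lambda_1s_+).
\]
For $\xi>0$ put $s_0=(4\lambda_1+6)\xi/(\lambda_1-1)$ and $\mu=2(4\lambda+1)s_0+4\xi$. Both are constant multiples of $\xi$. We can therefore fix $\xi$ so small that
\begin{equation}\label{eq:xi}
\xi\le\min(\eta,g/6),\quad s_0\le y_*,\quad 16\xi\log(1/\xi)\le1,\quad \mu^2\le\min\Big\{1,\frac{g^2}{128\log(1/\xi)}\Big\}.
\end{equation}
Let $M\in[n^5,2n^5]$ be a prime, and let $w=\lceil C_0\log n\rceil$, where the large constant $C_0$ is chosen last. Put
\[
\beta=\frac{2\log(1/\xi)}{w},\qquad q_i=\beta(1-\beta)^{i-1},\qquad Q_j=\sum_{i=1}^jq_i=1-(1-\beta)^j.
\]
Then $\sum_iq_i^2\le\beta$ and $1-Q_w\le\xi^2$.

There is a code $z\in\{-1,1\}^{\Z_M}$ such that
\begin{equation}\label{eq:code}
\Big|\sum_{i=1}^jq_iz_{u-i}z_{v-i}\Big|\le\xi\qquad\text{for all }u\ne v\text{ and }j\le w.
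\end{equation}
To see this, choose the signs independently and uniformly. Since $M$ is prime, the pairs $\{u-i,v-i\}$, $i\le w$, are distinct edges of one cycle of length $M>w$. They form a forest, so the products are independent uniform signs. By Hoeffding's inequality, \eqref{eq:code} fails with probability at most $2M^2w\,e^{-\xi^2/(2\beta)}$. This is less than one when $C_0$ is large.

For $u\in\Z_M$ define the functions of the last $w$ states
\[
C_u=\sum_{i=1}^wq_iz_{u-i}S_{t+1-i},\qquad G_u=C_u-\max_{v\ne u}C_v,
\]
and take Model 1 with $w<k\le K$. By \eqref{eq:code}, each $G_u$ is $(1+\xi)$-Lipschitz. Each summand of \eqref{eq:m1} is thus Lipschitz with constant $\lambda(1+\xi)(1+\eta)+b\eta\le L$. The summands vanish outside the disjoint sets $\{G_u>0\}$, so their sum is also $L$-Lipschitz. It is bounded by $2b_0$. All the estimates below are uniform in $U$ and $k$.

\paragraph{Step 2: Evolution of the margin.}
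Write $C_u(t)$ and $G_u(t)$ for the values of $C_{u+t}$ and $G_{u+t}$ at time $t$. Call $t$ \emph{calm} if $\sum_{i=1}^w|\eps_{t+1-i}|\le3w$. At a calm time, $\sum_{i=1}^w|S_{t+1-i}|\le4w$. Define
\[
\zeta_t=\max_{u\in\Z_M,\ j\le w}\Big|\sum_{i=1}^jq_iz_{u-i}\eps_{t+j+1-i}\Big|,
\]
which depends only on $\eps_{t+1},\dots,\eps_{t+w}$. Gaussian tail bounds give
\begin{equation}\label{eq:tails}
\Pr(t\text{ is not calm})\le e^{-2w},\qquad \Pr(\zeta_t>x)\le2Mw\,e^{-x^2/(2\beta)}.
\end{equation}

Suppose that $t$ is calm, $1\le j\le w$, and $G_u(t')\ge s>0$ for $t\le t'<t+j$. We claim that
\begin{equation}\label{eq:step}
G_u(t+j)\ge(1-Q_j)G_u(t)+Q_j\psi(s)-2\xi-2\zeta_t .
\end{equation}
Fix $v\ne u$, and split $C_u(t+j)-C_v(t+j)$ into the contributions of the states up to time $t$ and of the later states.

The first contribution is $(1-Q_j)\{C_u(t)-C_v(t)\}$, less the terms that have left the window. Their weights are at most $\beta\xi^2$, so their total is at most $8\beta w\xi^2\le\xi$ in absolute value.

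For the second contribution, note that $z_{u+t'}f_{t'}\ge\psi(s)$. Hence
\[
(z_{u+t'}-z_{v+t'})f_{t'}\ge(1-z_{u+t'}z_{v+t'})\psi(s).
\]
By \eqref{eq:code}, the drifts contribute at least $Q_j\psi(s)-\xi$. The innovations contribute at least $-2\zeta_t$. This proves \eqref{eq:step}.

Now suppose that $t$ is calm, $G_u(t)\ge y>0$, $2\xi+2\zeta_t\le e$ and $\psi(y-e)\ge y$. Induction on $j$ in \eqref{eq:step}, with $s=y-e$, gives
\[
\min_{0\le j\le w}G_u(t+j)\ge y-e,\qquad G_u(t+w)\ge\psi(y-e)-e-\xi .
\]
Taking $e=4\xi$ and $e=g-\xi$, respectively, we obtain two statements for calm $t$.
\begin{itemize}
\item \emph{Growth.} If $\zeta_t\le\xi$ and $G_u(t)\ge y$ with $s_0\le y\le y_*$, then $G_u(t+w)\ge\min(y+\xi,y_*)$.
\item \emph{Persistence.} If $\zeta_t\le g/4$ and $G_u(t)\ge y_*$, then $G_u(t')\ge b/\lambda$ for $t\le t'\le t+w$, and $G_u(t+w)\ge y_*$.
\end{itemize}

\paragraph{Step 3: Reaching the code from any history.}
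Put $Z_v=\sum_{i=1}^wq_iz_{v+w-i}\eps_{w+1-i}$, and let
\[
E=\Big\{Z_0-\max_{v\ne0}Z_v\ge(4\lambda+1)s_0\Big\}.
\]
If all margins are below $s_0$ at times $0,\dots,w-1$, then $|f_t|\le2\lambda s_0$ at these times. On $E$ this forces $G_0(w)\ge s_0$. Let $\sigma$ be the first time $t\ge0$ at which some margin is at least $s_0$. We have shown that $\sigma\le w$ on $E$.

Adding $\mu z_{w-i}$ to each $\eps_{w+1-i}$ increases each $Z_0-Z_v$ by at least $\mu(Q_w-\xi)\ge\mu/2$. The shifted innovations thus lie in $E$ whenever $\zeta_0\le\xi$, which has probability at least $1/2$ for large $C_0$. The likelihood ratio of this shift has second moment $e^{\mu^2w}$. By the Cauchy--Schwarz inequality, $\Pr(E)\ge e^{-\mu^2w}/4$.

Let $R=\lceil1/\xi\rceil$. Say that the trial starting at time $0$ \emph{succeeds} if $\sigma\le w$ and $\zeta_{\sigma+iw}\le\xi$ for $0\le i<R$. A trial takes at most $(R+1)w$ steps. The innovations after the stopping time $\sigma$ are independent of the past. By \eqref{eq:tails}, for large $C_0$, a trial succeeds with probability at least $e^{-\mu^2w}/8$ given any past. If it succeeds and all its times are calm, the growth statement produces a margin of at least $y_*$.

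\paragraph{Step 4: The stationary process follows the code.}
Run $\lceil8ne^{\mu^2w}\rceil$ consecutive trials ending at time $-M$. They all fail with probability at most $e^{-n}$. Consider the times from the start of these trials to time $M$. By \eqref{eq:tails}, the probability that one of them is not calm or has $\zeta_t>g/4$ is at most
\[
Cn^{11}w^2e^{\mu^2w}\big(e^{-2w}+e^{-g^2/(32\beta)}\big).
\]
By \eqref{eq:xi}, this is at most $Cn^{11}w^2e^{-cw}$, where $c$ does not depend on $C_0$. Choose $C_0$ large. By the persistence statement, the event
\[
E_*=\{\text{for some }u,\ G_u(t)\ge b/\lambda\text{ for all }|t|\le M\}
\]
then has probability at least $1-n^{-20}$.

Put $p_u=\Pr\{G_u(0)\ge b/\lambda\}$. By stationarity, $\Pr\{G_u(t)\ge b/\lambda\}=p_{u+t}$. Only one margin can be positive, so $p_{u+t}\ge p_u-n^{-20}$ for $0\le t\le M$. Since $\sum_up_u\ge1-n^{-20}$, every $p_u$ is at least $1/M-2n^{-20}$. Let $\hat u$ maximize $C_u(-n^2)$, with ties broken in a fixed way. Its law is then within $4n^{-15}$ of the uniform law on $\Z_M$.

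\paragraph{Step 5: Conclusion.}
On $E_*$, the process obeys \eqref{eq:ideal} with
\[
u_t=\hat u+t,\qquad v_t=bz_{\hat u+t},\qquad \alpha_t=b\eta .
\]
Let $Q_{U,k}$ correspond to this schedule with a uniform $Z\in\Z_M$ in place of $\hat u$. By Step 4 and the first part of Lemma~\ref{lem:phase}, the law of $(\hat u,S_1,\dots,S_T)$ is within $O(n^{-15})$ of $Q_{U,k}$.

We check the signal at time $t=k$. On $E_*$, the drift at that time is $v_k+b\eta\cos(U_{u_k}+S_1)$. Under $Q_{U,k}$, the variables $Z,S_2,\dots,S_k$ and $S_1-\eps_1$ are jointly independent of $\eps_1$. The other coordinates of $X$ are independent noise. By \eqref{eq:var}, every predictor of $m_k$ based on $H_k^{k-1}$, with values in the unit ball, has mean squared error at least $cb^2\eta^2-O(n^{-15})$. Hence $V\ge\delta_0:=cb^2\eta^2/2$ for large $n$.

No address repeats within a schedule, because $n^2+T<M$. Two of $N$ independent schedules share an address with probability at most $2N^2(n^2+T)/M\le4/n$. The total variation error for $N$ trajectories is $O(n^{-14})$. Lemma~\ref{lem:phase} therefore gives \eqref{eq:guess} with $J=K-w$. If $K\ge3C_0\log n$, then $J\to\infty$. \qed

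\subsection{Proof of Theorem \ref{thm:weak}}

Put $\ell=\lfloor n^{c_0/2}\rfloor$, $D=5\lceil16/c_0\rceil$ and $b=\min(b_0,L/3)$. For large $n$, $D\ell\le K/2$. Divide the last $D\ell$ actions into $D$ consecutive blocks of length $\ell$. An address $u\in\{1,\dots,\ell\}^D$ selects one position in each block. In each block, subtract the largest unselected action from the selected one, and let $G_u$ be the minimum of these $D$ differences.

Each $G_u$ is $2$-Lipschitz. Almost surely exactly one margin is positive at time $t$. Call its address $u_t$, and put $\alpha_t=b\min(1,G_{u_t})$. Take Model 2 with $K/2<k\le K$. Its drift is $3b$-Lipschitz and bounded by $b_0$. It obeys \eqref{eq:ideal} with $v_t=0$ and with $Z$ equal to the action sequence.

\paragraph{Step 1: The signal.}
Let $M_\ell$ be the maximum of $\ell$ independent standard normal variables, and let $g_\ell$ be the gap between the largest two. Write $\varphi$ and $\Phi$ for the normal density and distribution function. For $x>0$, Jensen's inequality gives
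\[
\Pr(g_\ell>x)=\ell\int\varphi(y+x)\Phi(y)^{\ell-1}dy=\E e^{-xM_\ell-x^2/2}\ge e^{-x\sqrt{2\log\ell}-x^2/2}.
\]
At $x=(\log\ell)^{-1/2}\le1$, this is at least $e^{-2}$. The blocks are independent, so $\E\alpha_t^2\ge b^2e^{-2D}/\log\ell$.

Since $b<1$, the stationary value $S_s$ is a function of the actions and of $\eps_s,\eps_{s-k},\eps_{s-2k},\dots$. Thus $H_t^{k-1}$ does not involve the innovation $\eps_{t+1-k}$ of the first state coordinate. Condition on all the other innovations and apply \eqref{eq:var}. This gives $V\ge c\,\E\alpha_t^2\ge c/\log n$.

\paragraph{Step 2: Addresses do not repeat.}
Consider times $t$ and $t+s$ in one trajectory, with $s\ge1$. Let $I$ be the set of time indices of one block at time $t$. The two addresses agree in this block only if, for some $i\in I$, the maximum over $I$ is at $i$ and the maximum over $I+s$ is at $i+s$. One of these two actions is then the largest in $I\cup(I+s)$. The other is the largest in a specified set of at least $\ell-1$ remaining actions. By exchangeability, the addresses agree in this block with probability at most
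\[
\ell\cdot\frac{2}{\ell(\ell-1)}=\frac2{\ell-1}.
\]
Each of the $D$ sets $I\cup(I+s)$ meets at most four of the others. We can therefore choose $D/5$ of them that are disjoint, and
\[
\Pr(u_t=u_{t+s})\le\{2/(\ell-1)\}^{D/5}\le Cn^{-8}.
\]
For times in different trajectories the probability is $\ell^{-D}$, which satisfies the same bound. There are at most $4n^6$ pairs of times in the $N$ schedules. So some address repeats with probability $O(n^{-2})$.

Lemma~\ref{lem:phase} now gives \eqref{eq:guess} with $J\ge K/2\to\infty$. \qed

\end{document}
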